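# The price of a robust error criterion in bandwidth choice for scale function estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust smoothing, the best bandwidth is sometimes defined through a robust summary of the pointwise estimation errors, such as their median or a tau-scale. We show that no data-driven selector can track this target in general. We study difference-based local M-estimators of scale with a bounded score and a compactly supported unimodal kernel. The design is equispaced, the errors are Gaussian and the regression function is Lipschitz. When the log-scale function ranges over a Hölder ball of order $\beta\ge1$, every selector misses the best mean error by a worst-case factor of at least $n^{1/(2\beta+1)}$, up to logarithms. For $\beta\le2$ this exponent is sharp, and a bandwidth that ignores the data attains it. Every selector also has an unbounded error ratio at some fixed, infinitely differentiable scale function. For the squared $L_p$ error, $0<p\le2$, the sharp exponent is $(1-p)_+/(2\beta+1)$.

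*Keywords:* Bandwidth selection; Local M-estimators; Lower bounds; Oracle inequalities; Tau-scale.

## 1. Introduction

Suppose that we observe
$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad 1\le i\le n,\tag{1}$$
where the design points are fixed, the errors $U_i$ are i.i.d., and the functions $g$ and $\sigma>0$ are unknown. Our concern is the choice of a bandwidth for estimating $\sigma$.

Estimators built on successive differences avoid a preliminary fit of $g$; see Rice (1984) and Brown and Levine (2007). Levine (2006) studied the choice of their bandwidth. Robust versions are due to Ghement et al. (2008) for constant scale and to Boente et al. (2010) for model (1).

Boente et al. (2012) proposed robust cross-validation selectors for the latter estimators. Their asymptotic results concern random bandwidths equivalent to some deterministic sequence, and do not address whether the selected bandwidth is a good one. In Section 6.2 of that paper, the optimal bandwidth is defined through four robust mean estimation errors, numbered (9)–(12) there. Each replaces the average squared error over the design by a median-based or tau-scale summary, and cross-validation is viewed as estimating these quantities. The natural strengthening of their results would say that some selector nearly minimizes them.

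For convex criteria such statements are well established. Under squared error, cross-validation is asymptotically as good as the best bandwidth (Stone, 1984; Härdle and Marron, 1985). The lower bounds of Hall and Marron (1991) limit only the speed at which that bandwidth is approached. Leung (2005) also takes squared error as the benchmark for robust cross-validation. For densities, Devroye and Lugosi (1996) obtained a factor of 3 under the $L_1$ error, and Goldenshluger and Lepski (2011) proved $L_p$ oracle inequalities for $p\ge1$. Goldenshluger (2009) showed that arbitrary estimators can be selected efficiently when $1\le p\le2$, and gave a lower bound for specially constructed families when $p>2$. We know of no earlier lower bound for selection under a criterion with a positive breakdown point, or under $L_p$ with $p<1$.

We show that these criteria carry a polynomial price, and we find its exponent. We assume Gaussian errors, an equispaced design, a bounded score and a compactly supported unimodal kernel. For Lipschitz $g$ and $\sigma$, as in Boente et al. (2012), the smallest achievable worst-case ratio between the selected and the best mean error is as follows, up to logarithmic factors.

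| Summary of the pointwise errors | Ratio |
|---|---|
| $L_p$ norm, $1\le p\le2$ | $1$ |
| $L_p$ quasi-norm, $0<p<1$ | $n^{(1-p)/3}$ |
| Median, trimmed mean square, tau-scale | $n^{1/3}$ |

The last line persists when the selector is judged by the 1% quantile of its absolute errors and the best bandwidth by the 99% quantile.

The lower bounds use priors with matching moments, a method applied to norm estimation by Lepski et al. (1999) and to variance functions by Wang et al. (2008). Here the priors hide, on a small part of the design, spikes that offset the smoothing bias of any prescribed bandwidth from a finite list. The upper bounds for $L_p$ use the minimum distance idea of Yatracos (1985), in the form given by Devroye and Lugosi (1996) and Goldenshluger (2009), with an additional truncation step for $p<1$.

Section 2 introduces the estimators and criteria. Sections 3 and 4 state the lower and upper bounds, and Section 5 discusses them. All proofs are in the Appendix.

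## 2. The estimators and the error criteria

Put $D_i=(Y_{i+1}-Y_i)/\sqrt2$. The local M-estimator of scale is
$$\hat\sigma(x,h)=\inf\Big\{s>0:\sum_{i=1}^{n-1}w_i(x,h)\,\chi(D_i/s)\le b\Big\},\qquad 
w_i(x,h)=\frac{L((x-x_i)/h)}{\sum_{l=1}^{n-1}L((x-x_l)/h)}.\tag{2}$$
We write $f=\log\sigma$ and $T_h(x)=\log\hat\sigma(x,h)$. With $\underline\beta$ the largest integer strictly below $\beta$, let $\|f\|_\beta$ be the sum of $\|f^{(r)}\|_\infty$ over $0\le r\le\underline\beta$ and the $(\beta-\underline\beta)$-Hölder seminorm of $f^{(\underline\beta)}$ on $[0,1]$. We use the following assumptions.

**A1.** $x_i=i/(n+1)$ and $U_i\sim N(0,1)$.

**A2.** $\chi$ is even and nondecreasing on $[0,\infty)$, with $\chi(0)=\chi(0+)=0$, $\chi(\infty)=1$ and $b=E\chi(U_1)$.

**A3.** $L$ is even, bounded, nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero outside $[-1,1]$.

**A4.** For given $\beta\ge1$ and $B>0$, $g$ has Lipschitz constant at most $B$, and $f\in\mathcal F=\{f:\|f\|_\beta\le B\}$.

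**A5.** The bandwidth lies in $\mathcal H_n=\{2i/n: i\ge3,\ 2i/n\le n^{-\gamma}\}$, where $0\le\gamma<1/(2\beta+1)$.

Assumption A2 covers the local MAD and the Beaton–Tukey score. The value $\gamma=0$ gives the grid of Boente et al. (2012), while $\gamma>0$ forces the bandwidth to tend to zero. Set
$$\omega=n^{-1/(2\beta+1)},\qquad r_n=n^{-\gamma}/\omega=n^{1/(2\beta+1)-\gamma}.$$

Errors may be measured on the log scale, $\ell(s)=s$, or on the variance scale, $\ell(s)=e^{2s}$. All our results hold for both. Let $u(h)$ be the vector with entries $u_i(h)=\ell(T_h(x_i))-\ell(f(x_i))$. For a criterion $Q:\mathbb R^n\to[0,\infty)$, define
$$M_Q(h)=E\,Q(u(h))^2,\qquad \varrho_Q(h)=\frac{M_Q(h)}{\min_{k\in\mathcal H_n}M_Q(k)},\qquad R_n(Q)=\inf_{\hat h}\,\sup_{f,g}E\,\varrho_Q(\hat h).$$
The supremum is over A4. The infimum is over all *selectors*, that is, all measurable maps from the data to $\mathcal H_n$.

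Let $\|u\|_p=(n^{-1}\sum|u_i|^p)^{1/p}$, and let $q_\alpha(u)$ be the $\lceil\alpha n\rceil$-th smallest of the $|u_i|$. We call $Q$ *resistant* if there are $\alpha\in(0,1/2)$ and $K<\infty$ such that, for all large $n$ and all $u$,
$$K^{-1}q_\alpha(u)\le Q(u)\le Kq_{1-\alpha}(u).\tag{3}$$
This is a quantitative way of requiring positive implosion and explosion breakdown points.

**Remark 2.1.** The median absolute error and trimmed root mean squares satisfy (3). So do the four robust criteria of Boente et al. (2012).

Two of them have the form $Q^2=s^2n^{-1}\sum\psi_H^2(u_i/s)$, where $s=\operatorname{med}|u_i|$ and $\psi_H$ is Huber's function. Then $\psi_H^2(1)s^2/2\le Q^2\le\|\psi_H\|_\infty^2s^2$.

The other two have the form $Q^2=\mu_n^2+\tau_n^2$, where $\mu_n$ is the median and $\tau_n$ is a tau-scale (Yohai and Zamar, 1988) of the errors, centered at $\mu_n$ or at zero. Let its initial scale $s$ be the median absolute residual or an M-scale with breakdown point $1/2$. At least a quarter of the absolute residuals are at most a constant times $s$, and at least a quarter are at least a constant times $s$. Thus $\tau_n\asymp s$, and (3) follows with $\alpha=1/8$.

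## 3. Lower bounds for bandwidth selectors

We state the bounds for the ratio
$$\Gamma_\alpha(h)=\frac{M_{q_\alpha}(h)}{\min_{k\in\mathcal H_n}M_{q_{1-\alpha}}(k)},$$
which judges $h$ by a low quantile of its errors and its competitors by a high one. By (3), $\varrho_Q\ge K^{-4}\Gamma_\alpha$. The bounds therefore apply to every resistant criterion.

**Theorem 3.1.** *Assume A1 to A5, and fix $\alpha\in(0,1/2)$ and $p,\delta\in(0,1)$. There is $c>0$ such that the following hold for all large $n$, every $g$ and every selector $\hat h$.*

*(a) For some $f\in\mathcal F$,*
$$P\big\{\Gamma_\alpha(\hat h)\ge c\,r_n/\log^4n\big\}\ge1-\delta.$$
*This remains true if the numerator $M_{q_\alpha}(\hat h)$ is replaced by the realized loss $q_\alpha(u(\hat h))^2$.*

*(b) For $Q=\|\cdot\|_p$ and some $f\in\mathcal F$,*
$$P\big\{\varrho_Q(\hat h)\ge c\,r_n^{1-p}/\log^4n\big\}\ge1-\delta.$$

The unfavourable function in Theorem 3.1 depends on $n$, whereas optimality theorems such as Stone's concern a fixed function. For resistant criteria, that weaker kind of optimality fails too.

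**Theorem 3.2.** *Assume A1 to A5. Fix $\alpha\in(0,1/2)$, $g$ and a sequence of selectors $\hat h_n$.*

*(a) There is a single $f\in\mathcal F$ such that*
$$\limsup_{n\to\infty}P\{\Gamma_\alpha(\hat h_n)>r_n/\log^5n\}=1.$$

*(b) If $\gamma=0$ and $t_n=n^{o(1)}$, there is a single $f\in\mathcal F\cap C^\infty[0,1]$ such that*
$$\limsup_{n\to\infty}P\{\Gamma_\alpha(\hat h_n)>t_n\}=1.$$

**Remark 3.1.** The construction starts from a small cosine wave and bandwidths $h_1,\dots,h_N$. Under hypothesis $j$, the function $f$ agrees on most of the design with the wave smoothed at bandwidth $h_j$. On the rest it has narrow spikes, which bring its local average back to the original wave. Smoothing at $h_j$ is then nearly unbiased away from the spikes, and a resistant criterion ignores the spikes. The spike heights can be randomized so that the data carry almost no information about $j$.

## 4. Selectors attaining the bounds

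For resistant criteria we use the deterministic bandwidth $\bar h$, the element of $\mathcal H_n$ nearest to $\omega$. For $L_p$ we use a two-fold validation rule built from bounded scores.

Let $m(t)=E\chi(e^tU_1)$. For each $i$, let $i^\circ$ and $i^*$ be nearest indices in $\{1,\dots,n-1\}$ congruent to $1$ and to $3$ modulo $4$, respectively. The training differences $D_{i^\circ}$ are independent of the validation differences $D_{i^*}$. Put $\mathcal H_n'=\{h\in\mathcal H_n:h\ge n^{-1/2}\}$, and define the following vectors in $\mathbb R^n$.

- For $h\in\mathcal H_n'$, $G_h$ has entries $m(T_h^\circ(x_i))$, where $T_h^\circ$ is $T_h$ computed with $D_{i^\circ}$ in place of $D_i$.
- The pilot $\tilde G$ is the least squares fit to the values $\chi(D_{i^\circ})$ by polynomials of degree $\underline\beta$, on consecutive blocks of between $n\omega$ and $3n\omega$ indices.
- $Z$ has entries $\chi(D_{i^*})$.

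Write $\langle u,v\rangle=n^{-1}\sum u_iv_i$ and $\pi_h=\{\log n/(nh)\}^{1/2}$. The selector $\hat h_p$ minimizes a score $s(h)$ over $\mathcal H_n'$.

For $1\le p\le2$, let $y=G_h-G_k$ and $t_{hk}=\operatorname{sign}(y)|y|^{p-1}/\|y\|_p^{p-1}$, with $t_{hk}=0$ if $y=0$. These are the probe vectors of Goldenshluger (2009). The score is
$$s(h)=\max_{k\in\mathcal H_n'}|\langle G_h-Z,t_{hk}\rangle|+\pi_h .$$

For $p<1$, let $\zeta=C_1\omega^\beta\sqrt{\log n}$, where $C_1$ is a large constant depending on $\beta$, $B$ and $\chi$. Put $V_h=\{i:|G_{h,i}-\tilde G_i|>2\zeta\}$. Let $t_{hk}$ equal $\operatorname{sign}(G_h-G_k)$ outside $V_h\cup V_k$ and zero on that set. The score is
$$s(h)=\max_{k\in\mathcal H_n'}|\langle G_h-Z,t_{hk}\rangle|+\zeta^{1-p}\big\{\|(G_h-\tilde G)1_{V_h}\|_p^p+\pi_h^p\big\}.$$
Thus errors large enough to be seen pointwise are measured in $L_p$, and the others in $L_1$.

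**Theorem 4.1.** *Assume A1 to A5. For all large $n$, with $C$ independent of $n$, $f$ and $g$:*

*(a) if $Q$ is resistant and $\beta\le2$, then $\varrho_Q(\bar h)\le Cr_n\log n$;*

*(b) if $Q=\|\cdot\|_p$ and $0<p\le2$, then $E\varrho_Q(\hat h_p)\le Cr_n^{(1-p)_+}\log n$.*

Since $\varrho_Q\ge1$, Theorems 3.1 and 4.1 determine the exponent of $R_n(Q)$.

**Corollary 4.1.** *Assume A1 to A5. Let $\vartheta=1$ if $Q$ is resistant and $\beta\le2$, and let $\vartheta=(1-p)_+$ if $Q=\|\cdot\|_p$ with $0<p\le2$. Then, for large $n$,*
$$c\,r_n^{\vartheta}/\log^4n\le R_n(Q)\le C\,r_n^{\vartheta}\log n .$$

For a resistant criterion on the full grid, the ratio is $n^{1/3}$ when $\beta=1$ and $n^{1/5}$ when $\beta=2$, up to logarithms. For $\beta=1$ it is still $n^{2/15}$ if only bandwidths below $n^{-1/5}$ are allowed.

## 5. Concluding remarks

Robustness can enter bandwidth choice through the estimator, the validation score, or the criterion that defines the target. At the Gaussian model, bounded scores in the first two places are compatible with tracking the best $L_1$ or $L_2$ bandwidth within a logarithmic factor. A positive breakdown point in the third place costs a power of $n$. Within the $L_p$ family, this cost begins exactly below $p=1$.

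The lower bounds need no outliers, and they hold when $g$ is known. They therefore apply to the worst case over any contamination neighbourhood of the normal law. They do not contradict consistency or asymptotic normality of data-driven estimators, or good behaviour at particular scale functions. They do rule out a general optimality theorem for resistant criteria.

Our upper bounds concern the Gaussian model only. We have not determined the logarithmic factors, or the exponent for resistant criteria when $\beta>2$. Kernels with unbounded support, such as the Gaussian kernel in the simulations of Boente et al. (2012), are covered only after truncation.

## Appendix

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. By A3, for $x\in[0,1]$ and $h\in\mathcal H_n$, the weights $w_i(x,h)$ are unimodal in $i$, are at most $C/(nh)$, and vanish when $|x-x_i|>h$.

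The function $m(t)=\int_0^\infty2\{1-\Phi(ye^{-t})\}\,d\chi(y)$ is smooth, with $m'>0$ and $m(0)=b$. Let $S_hf(x)$ be the root $s$ of
$$\sum_iw_i(x,h)\,m(f(x_i)-s)=b.$$
It lies between the extreme values of $f$ on the window $[x-h,x+h]\cap[0,1]$. The bias vector $d_h$ has entries $d_{h,i}=S_hf(x_i)-f(x_i)$.

In Lemmas A.1 and A.2, the constants depend on $f$ and $g$ only through bounds on $\|f\|_\infty$ and on the two Lipschitz constants.

**Lemma A.1.** *(a) There is $C_0$ such that, with probability at least $1-n^{-5}$,*
$$|T_h(x_i)-S_hf(x_i)|\le C_0\pi_h\quad\text{for all } i \text{ and all } h\in\mathcal H_n'.$$
*The same holds for $T_h^\circ$.*

*(b) If $f$ oscillates by at most $y$ on the window of $x$, then $|S_hf(x)-\sum_iw_i(x,h)f(x_i)|\le Cy^2$.*

**Proof.** (a) The laws of $D_i$ and $D_{i^\circ}$ are within $C/n$ of $N(0,\sigma^2(x_i))$ in total variation. Let $0<t\le1$. The mean of $\sum w_i\chi(D_ie^{-s})$ is therefore at most $b-ct+C/n$ at $s=S_hf(x)+t$, and at least $b+ct-C/n$ at $s=S_hf(x)-t$.

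In both versions of the estimator, the summands in each residue class modulo $8$ are independent. Take $t=C_0\pi_h$. Hoeffding's inequality and monotonicity in $s$ give
$$P\{|T_h(x)-S_hf(x)|>t\}\le Ce^{-cnht^2}.$$
A union bound with $C_0$ large completes the argument.

(b) At $s=S_hf(x)$ we have $|f(x_i)-s|\le y$ on the window. Taylor's formula gives $0=m'(0)\sum w_i(f(x_i)-s)+O(y^2)$. □

**Lemma A.2.** *Let $Q=q_\alpha$ with $0<\alpha<1$, or $Q=\|\cdot\|_p$.*

*(a) For $h\in\mathcal H_n'$,*
$$c\,Q\big((|d_h|-C_0\pi_h)_+\big)^2\le M_Q(h)\le C\,Q\big(|d_h|+C_0\pi_h\big)^2.$$

*(b) For $h\in\mathcal H_n$, $M_Q(h)\ge c/(nh)$.*

**Proof.** (a) On the event of Lemma A.1, $T_h(x_i)$ is bounded, so $|u_i(h)|\asymp|T_h(x_i)-f(x_i)|$. Since $Q$ is monotone and homogeneous, this gives both bounds on that event.

By A2, $T_h(x)$ lies between $\min_i\log|D_i|-C$ and $\max_i\log|D_i|+C$. Hence
$$Q(u(h))\le W:=C\big(1+\max_iD_i^2+\max_i\big|\log|D_i|\big|\big),\qquad EW^4\le Cn.\tag{A.1}$$
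By the Cauchy–Schwarz inequality, the complementary event contributes at most $Cn^{-2}\le C\pi_h^2$.

(b) The statistic $T=T_h(x_i)$ depends on at most $Cnh$ observations. Replacing each of them by $g(0)+e^t(Y_l-g(0))$ turns $T$ into $T+t$. For $0<t\le1$ this changes the law of each observation by at most $Ct^2$ in Kullback–Leibler divergence. Pinsker's inequality gives, for every $y$,
$$P(y<T\le y+t)=P(T\le y+t)-P(T+t\le y+t)\le Ct\sqrt{nh}.$$
Thus, for a small $c$,
$$P\{|u_i(h)|\le c(nh)^{-1/2}\}\le\alpha/2.\tag{A.2}$$
By Markov's inequality, with probability at least $1/2$ fewer than $\alpha n$ of these events occur. This proves (b) for $q_\alpha$. The case of $\|\cdot\|_p$ follows from $\|u\|_p\ge2^{-1/p}q_{1/2}(u)$. □

**Lemma A.3.** *Let $N,\nu\ge1$ be integers, let $0<\eta\le1$, and suppose $|y_j|\le\eta/(16N\nu)$ for $0\le j\le N$. There are probability measures $\mu_1,\dots,\mu_N$ on $[-1,1]$ with mean $y_0$, with the same moments up to order $\nu$, and with $\mu_j(\{y_j\})\ge1-\eta$.*

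**Proof.** By Bernstein's inequality, a polynomial $P$ of degree at most $\nu$ satisfies $|P'|\le2\nu\sup_{[-1,1]}|P|$ on $[-1/2,1/2]$. The Hahn–Banach and Riesz theorems then give a signed measure $\lambda_j$ on $[-1,1]$ such that
$$\int P\,d\lambda_j=P(y_j)-P(y_0)\ \text{ for all such }P,\qquad \|\lambda_j\|\le2\nu|y_j-y_0|\le\frac{\eta}{4N}.$$
The measure $\sum_j|\lambda_j|$ has mass at most $\eta/4$. By adding a mass of at most $3\eta/4$ at $1$ or $-1$, we obtain a measure $\Lambda$ with $\int(y-y_0)\,d\Lambda=0$. Put
$$\mu_j=\frac{\delta_{y_j}+\Lambda-\lambda_j}{1+\|\Lambda\|}.$$
Since $\Lambda\ge\lambda_j$, this measure is nonnegative and gives $y_j$ mass at least $1-\eta$. Its moments of orders $0,\dots,\nu$ are those of $(\delta_{y_0}+\Lambda)/(1+\|\Lambda\|)$. □

Call $f\in C^\infty[0,1]$ *$\alpha$-flat* if it is constant on each of finitely many disjoint closed subintervals of $(0,1)$ whose total length exceeds $1-\alpha/4$.

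**Proposition A.1.** *Fix $\alpha\in(0,1/2]$, $\delta\in(0,1)$, $\varepsilon>0$ and an $\alpha$-flat $f_0$. There are $c,C,n_0$ with the following property. For $n\ge n_0$, $0<\eta\le\alpha/32$, any $g$ as in A4 and any selector $\hat h$, there exist an $\alpha$-flat $f$ with $\|f-f_0\|_\beta\le\varepsilon$, and $h^\dagger\in\mathcal H_n$ with $h^\dagger\ge cn^{-\gamma}$, such that:*

*(i) With probability at least $1-\delta$, $M_{q_\alpha}(\hat h)\ge c\eta^2\omega^{2\beta}/\log^3n$. If $\eta=\alpha/32$, the same bound holds for $q_\alpha(u(\hat h))^2$ with probability at least $1-2\delta$.*

*(ii) $|d_{h^\dagger,i}|\le C\pi_{h^\dagger}$ for all but at most $\alpha n/2$ indices.*

*(iii) If $f_0=0$, the bound in (ii) fails for at most $8\eta n$ indices, and $|d_{h^\dagger,i}|\le C\omega^\beta$ for all $i$.*

**Proof.** No constant below depends on $\eta$.

*Step 1: the priors.* For small constants $c_1\le\alpha/40$ and $c_2\le1/2$, put
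$$N=\lceil8/(\alpha\delta)\rceil,\quad \nu=\lceil4\log n\rceil,\quad H=c_1n^{-\gamma},\quad A=c_2\omega^\beta,\quad a=\frac{\eta A}{16N\nu}.$$
Note that $n\omega A^2\le1$. For $1\le j\le N$, let $h_j$ be the element of $\mathcal H_n$ nearest to $jH/N$. Define
$$\varphi(x)=a\cos(x/H),\qquad \varphi_j(x)=\sum_iw_i(x,h_j)\varphi(x_i),\qquad F=f_0+\tfrac12\varphi,\qquad F_j=f_0+\tfrac12\varphi_j.$$

Let $\psi$ be the convolution of the indicator of $[-1/2,1/2]$ with a smooth density supported in $[-\varepsilon'/2,\varepsilon'/2]$, where $\varepsilon'<1$. With $k_n=\lceil1/\omega\rceil$, put $z_k=k/k_n$ and $\psi_k(x)=\psi(k_nx-k)$ for $0\le k\le k_n$. These functions sum to one on $[0,1]$, and at most two are nonzero at any point. Each is supported within distance $\omega$ of $z_k$, on a set containing at most $3n\omega$ design points.

For $|\theta_k|\le A$, let
$$v=\sum_k\theta_k\psi_k,\qquad f_\theta=f_0+\tfrac12\log(1+v).$$
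The $r$-th derivative of $f_\theta-f_0$ is $O(A\omega^{-r})$. Hence $\|f_\theta-f_0\|_\beta\le Cc_2$, where $C$ depends only on $\psi$ and $\beta$. Moreover, $v$ is constant on intervals of total length $1-\varepsilon'$. Choosing first $\varepsilon'$ and then $c_2$ small makes $f_\theta$ $\alpha$-flat, with $\|f_\theta-f_0\|_\beta\le\varepsilon$.

Under the prior $\Pi_j$, the $\theta_k$ are independent. The law of $\theta_k/A$ is the $j$-th measure of Lemma A.3, applied with $y_0=\varphi(z_k)/A$ and $y_l=\varphi_l(z_k)/A$ for $1\le l\le N$. Let $P_j$ be the resulting marginal law of the data.

*Step 2: the laws $P_j$ are close.* Given $\theta$, the data can be generated as
$$Y_i=g(x_i)+e^{f_0(x_i)}\sum_k\psi_k(x_i)^{1/2}X_{ik},$$
with independent $X_{ik}\sim N(0,1+\theta_k)$. For each $k$ only $n_k\le3n\omega$ of these variables are used. The groups belonging to different $k$ are independent under each prior.

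Let $\mathcal L_y$ be the likelihood ratio of $N(0,1+Ay)^{\otimes n_k}$ with respect to $N(0,1)^{\otimes n_k}$. Under the latter law, a Gaussian integral gives
$$E\,\mathcal L_y\mathcal L_{y'}=(1-A^2yy')^{-n_k/2}=\sum_{r\ge0}b_r(A^2yy')^r,\qquad b_r\ge0.$$
Since the first $\nu$ moments agree,
$$E\Big(\int\mathcal L_y\,d(\mu_j-\mu_1)\Big)^2\le4\sum_{r>\nu}b_rA^{2r}\le4e^{-\nu}(1-eA^2)^{-n_k/2}\le Cn^{-4}.$$
Each group thus contributes at most $Cn^{-2}$ in total variation. Summing over $k$ gives
$$\|P_j-P_1\|_{TV}\le C/n.\tag{A.3}$$

*Step 3: typical draws from $\Pi_j$.* Put $\iota=n^{(\gamma-1)/2}$. Then $\iota\le\pi_h$ for all $h\in\mathcal H_n$. Also $A^2\le n^{-2/3}\le\iota$ and $a\omega/H\le C\iota r_n^{-1/2}\le C\iota$.

Since $L$ has bounded variation,
$$\sum_i|w_i(x,h)-w_i(x',h)|\le C(|x-x'|+1/n)/h.$$
Therefore $\varphi_j$, like $\varphi$, varies by at most $Ca\omega/H\le C\iota$ over a distance $\omega$.

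Call $i$ *regular* if $\theta_k=\varphi_j(z_k)$ whenever $\psi_k(x_i)>0$. Then
$$|f_\theta(x_i)-F_j(x_i)|\le C\iota\qquad\text{for regular } i.\tag{A.4}$$
The expected number of irregular indices is at most $2\eta n$. With probability at least $3/4$, there are at most $8\eta n$ of them.

Let $\xi=v-Ev$. Since $E\theta_k=\varphi(z_k)$, we have $f_\theta=F+\xi/2+O(\iota)$ uniformly. For an interval $I$ of indices,
$$\sum_{i\in I}\xi(x_i)=\sum_k e_k(\theta_k-E\theta_k),\qquad e_k=\sum_{i\in I}\psi_k(x_i).$$
Here $A^2\sum e_k^2\le3n\omega A^2|I|\le3|I|$. By Hoeffding's inequality, with probability at least $3/4$,
$$\Big|\sum_{i\in I}\xi(x_i)\Big|\le C\sqrt{|I|\log n}\qquad\text{for all intervals }I.\tag{A.5}$$
Call $\theta$ *typical* if (A.5) holds and at most $8\eta n$ indices are irregular. This has $\Pi_j$-probability at least $1/2$.

We claim that for typical $\theta$,
$$|S_hf_\theta(x)-S_hF(x)|\le C\pi_h\qquad\text{for all }x\text{ and all }h\in\mathcal H_n.\tag{A.6}$$
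At $s=S_hF(x)$, Taylor's formula gives
$$\sum_iw_i\,m(f_\theta(x_i)-s)-b=\tfrac12\sum_iw_i\,m'(F(x_i)-s)\,\xi(x_i)+O(\iota).$$
The Lipschitz constant of $F$ is bounded, because $a/H\le C$. The sequence $w_im'(F(x_i)-s)$ is therefore supported on at most $Cnh$ consecutive indices, and its maximum and total variation are at most $C/(nh)$. Summation by parts and (A.5) bound the right side by $C\pi_h$. As $m'$ is bounded away from zero on compact sets, (A.6) follows.

*Step 4: the bandwidth $h_j$ is good under $\Pi_j$.* If $f_0$ is constant on the $h_j$-window of $x_i$, Lemma A.1(b) gives $S_{h_j}F(x_i)=F_j(x_i)+O(a^2)$. This condition holds for all $i$ when $f_0=0$. In general it holds for all but at most $\alpha n/4$ indices, provided $c_1$ is small.

Together with (A.4) and (A.6), this proves (ii) and the first part of (iii), for $h^\dagger=h_j$ and any typical $\theta$. The second part of (iii) follows from $|f_\theta|\le CA$.

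*Step 5: no bandwidth is good under many priors.* For $x_i\in[2H,1-2H]$, the weights at bandwidth $h_j$ are symmetric about $i$ and depend only on the lag. Hence $\varphi_j(x_i)=\kappa_{n,j}\varphi(x_i)$, where by convergence of Riemann sums
$$\kappa_{n,j}\longrightarrow\frac{\int L(y)\cos(jy/N)\,dy}{\int L(y)\,dy}.$$
These limits are strictly decreasing in $j$, because $L$ is supported in $[-1,1]$.

Let $I_0$ be the set of indices with $x_i\in[2H,1-2H]$ and $|\cos(x_i/H)|\ge\alpha/20$. Its complement has at most $(4c_1+\alpha/10+o(1))n\le\alpha n/4$ elements. For $\tau=ca$ with $c$ small,
$$|F_j(x_i)-F_{j'}(x_i)|\ge2\tau\qquad(i\in I_0,\ j\ne j').$$
For each $h$, the sets $\{i\in I_0:|S_hF(x_i)-F_j(x_i)|<\tau\}$, $1\le j\le N$, are thus disjoint. Let $J(h)$ consist of those $j$ whose set has at least $\alpha n/2$ elements. Then $J(h)$ does not depend on $\theta$, and
$$|J(h)|\le2/\alpha.\tag{A.7}$$

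Suppose $\theta$ is typical for $\Pi_j$ and $j\notin J(h)$. By (A.4) and (A.6), the inequality $|d_{h,i}|\ge\tau-C\pi_h$ fails for fewer than $(\alpha/4+\alpha/2+8\eta)n\le\alpha n$ indices. Fix a small $c_3$ and distinguish two cases.

- If $\pi_h\le c_3\tau$, then $\pi_h\le\omega^\beta$, so $h\ge\omega$ and $h\in\mathcal H_n'$. Lemma A.2(a) gives $M_{q_\alpha}(h)\ge c\tau^2$.
- If $\pi_h>c_3\tau$, Lemma A.2(b) gives $M_{q_\alpha}(h)\ge c\tau^2/\log n$.

In both cases $M_{q_\alpha}(h)\ge c\eta^2\omega^{2\beta}/\log^3n$.

*Step 6: conclusion.* By (A.3) and (A.7),
$$\frac1N\sum_{j=1}^NP_j\{j\in J(\hat h)\}\le\frac{2}{\alpha N}+\frac Cn\le\frac\delta2 .$$
Choose $j$ with $P_j\{j\in J(\hat h)\}\le\delta/2$. Typical draws have probability at least $1/2$, so some typical $\theta$ satisfies $P_{f_\theta}\{j\in J(\hat h)\}\le\delta$. Take $f=f_\theta$ and $h^\dagger=h_j$. This proves all claims except the one about the realized loss.

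For that claim let $\eta=\alpha/32$, and return to the two cases of Step 5. In the first, the event of Lemma A.1 gives $q_\alpha(u(h))\ge c\tau$ simultaneously for all such $h$ with $j\notin J(h)$.

In the second, $h\le C\omega\log^3n$. The events in (A.2) are independent within residue classes modulo a suitable integer of order $nh$, and each class has at least $c/h$ members. By Hoeffding's inequality, the probability that $\alpha n$ or more of them occur is at most $Cne^{-c/h}$. A union bound shows that, with probability tending to one, $q_\alpha(u(h))^2\ge c/(nh)\ge c\tau^2/\log n$ for all such $h$. □

**Proof of Theorem 3.1.** (a) Apply Proposition A.1 with $f_0=0$, $\varepsilon=B$, $\eta=\alpha/32$ and $\delta/2$ in place of $\delta$. By (ii) and Lemma A.2(a),
$$M_{q_{1-\alpha}}(h^\dagger)\le Cn^{\gamma-1}\log n.\tag{A.8}$$
Since $\omega^{2\beta}=r_nn^{\gamma-1}$, the claim follows from (i).

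(b) Take instead $\alpha=1/2$ and $\eta=r_n^{-p/2}/64$. By (iii),
$$\big\||d_{h^\dagger}|+C_0\pi_{h^\dagger}\big\|_p^p\le C\pi_{h^\dagger}^p+C\eta\,\omega^{\beta p}\le C(n^{\gamma-1}\log n)^{p/2}.$$
Hence $M_Q(h^\dagger)\le Cn^{\gamma-1}\log n$. On the other hand $M_Q\ge cM_{q_{1/2}}$. By (i), $M_Q(\hat h)\ge c\,r_n^{1-p}n^{\gamma-1}/\log^3n$ with probability at least $1-\delta$. □

**Proof of Theorem 3.2.** We superimpose perturbations along a sparse sequence of sample sizes, a standard route to individual lower bounds (compare Devroye, 1983). For (a), put $t_n=r_n/\log^5n$.

Start with $f_0=0$ and $\varepsilon_1=B/2$. Given an $\alpha$-flat $f_{l-1}$, apply Proposition A.1 to it with $\delta=1/(l+1)$, $\varepsilon=\varepsilon_l$ and $\eta=\alpha/32$. Part (ii) again gives (A.8). The constants now depend on $l$, but $r_n/(t_n\log^4n)\to\infty$.

We can therefore find a sample size $n_l$, larger than those already used, an $\alpha$-flat $f_l$ with $\|f_l-f_{l-1}\|_\beta\le\varepsilon_l$, and a set $E_l\subset\mathcal H_{n_l}$ such that, under $f_l$,
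$$\Gamma_\alpha(h)>t_{n_l}\ \text{ for all }h\in E_l,\qquad P\{\hat h_{n_l}\in E_l\}>1-1/l.\tag{A.9}$$

For fixed $n$, the law of the data is continuous in total variation as a function of $(f(x_1),\dots,f(x_n))$. The finitely many positive numbers $M_{q_\alpha}(h)$ and $M_{q_{1-\alpha}}(h)$ are continuous too, by (A.1) and dominated convergence. Hence there is $s_l>0$ such that (A.9) holds under every $f$ with $\|f-f_l\|_\infty\le s_l$.

Put $\varepsilon_{l+1}=\min(\varepsilon_l,s_l)/2$. The sequence $f_l$ converges to some $f\in\mathcal F$, and $\|f-f_l\|_\infty\le s_l$ for every $l$. This proves (a).

For (b), use the exponent $\beta+l$ in place of $\beta$ at stage $l$. This is allowed because $\gamma=0$, and $n^{1/(2\beta+2l+1)}/(t_n\log^4n)\to\infty$ for each $l$. Now $\|f_l-f_{l-1}\|_\beta\le\|f_l-f_{l-1}\|_{\beta+l}\le\varepsilon_l$. The limit thus belongs to $\mathcal F$, and all derivatives of $f_l$ converge uniformly. □

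**Proof of Theorem 4.1.** (a) For $x_i\in[2\bar h,1-2\bar h]$ the weights are symmetric. Since $1\le\beta\le2$, Lemma A.1(b) gives $|d_{\bar h,i}|\le C\omega^\beta$ there. Only $o(n)$ indices are excluded. By (3) and Lemma A.2,
$$M_Q(\bar h)\le C\omega^{2\beta}\log n,\qquad \min_hM_Q(h)\ge cn^{\gamma-1}.$$
The ratio is at most $Cr_n\log n$.

(b) Let $G$ have entries $m(f(x_i))$. Put $e_h=G_h-G$ and $\Delta(h)=\|d_h\|_p+\pi_h$. With probability at least $1-3n^{-5}$, the following hold for all $h,k\in\mathcal H_n'$:
$$\|e_h\|_p+\pi_h\asymp\Delta(h),\qquad \|\tilde G-G\|_\infty\le\zeta,\qquad |\langle Z-G,t_{hk}\rangle|\le C\sqrt{\log n/n}.\tag{A.10}$$
The first statement follows from Lemma A.1(a), since $m$ is bi-Lipschitz on compact sets.

For the second, the least squares weights reproduce polynomials of degree $\underline\beta$ and are $O(1/(n\omega))$. As $\|m\circ f\|_\beta\le C$, the bias is $O(\omega^\beta+1/n)$. Hoeffding's inequality bounds the noise by $C\{\log n/(n\omega)\}^{1/2}=C\omega^\beta\sqrt{\log n}$.

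For the third, condition on the training data, which fixes the $t_{hk}$. We have $\|t_{hk}\|_2\le1$ and $EZ_i=G_i+O(1/n)$. The distinct validation scores are independent and each is used at most eight times, so Hoeffding's inequality applies again.

Assume (A.10). Write $h=\hat h_p$, and let $k$ minimize $\Delta$ over $\mathcal H_n'$. Since $t_{kh}=-t_{hk}$,
$$\langle G_h-G_k,t_{hk}\rangle=\langle G_h-Z,t_{hk}\rangle+\langle G_k-Z,t_{kh}\rangle\le s(h)+s(k)\le2s(k).\tag{A.11}$$

Suppose first that $1\le p\le2$. Hölder's inequality gives $s(k)\le C\Delta(k)$. The left side of (A.11) equals $\|G_h-G_k\|_p$, and $\pi_h\le s(h)\le s(k)$. Hence $\Delta(h)\le C\Delta(k)$.

Now suppose $p<1$. For any $h'\in\mathcal H_n'$, we have $|e_{h'}|\le3\zeta$ outside $V_{h'}$. On $V_{h'}$, we have $|e_{h'}|>\zeta$, and $|e_{h'}|$ is within a factor $2$ of $|G_{h'}-\tilde G|$. It follows that
$$|\langle e_k,t_{kh'}\rangle|\le(3\zeta)^{1-p}\|e_k\|_p^p.$$
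Since also $\sqrt{\log n/n}\le C\zeta^{1-p}\pi_k^p$, we obtain
$$s(h)\le s(k)\le C\zeta^{1-p}\Delta(k)^p.$$
We now bound $e_h$ on three sets.

- On $V_h$, the definition of $s(h)$ gives $\|e_h1_{V_h}\|_p^p+\pi_h^p\le C\Delta(k)^p$.
- On $V_k\setminus V_h$, we have $|e_h|\le3\zeta\le3|e_k|$.
- On the remaining set $E$, (A.11) gives $\|(e_h-e_k)1_E\|_p\le\|(e_h-e_k)1_E\|_1\le2s(k)$.

Combining these bounds and using $\zeta/\Delta(k)\le\zeta/\pi_k\le Cr_n^{1/2}$, we get
$$\Delta(h)\le C\Delta(k)+C\zeta^{1-p}\Delta(k)^p\le Cr_n^{(1-p)/2}\Delta(k).$$

It remains to compare $\Delta$ with $M_Q$. By Lemma A.2, for $h'\in\mathcal H_n'$,
$$M_Q(h')\le C\Delta(h')^2\le C(\log n)M_Q(h').$$
For $h'\in\mathcal H_n\setminus\mathcal H_n'$ we have $M_Q(h')\ge cn^{-1/2}$. The smallest element of $\mathcal H_n'$ has $\Delta^2\le Cn^{-1/2}\log n$, because $f$ is Lipschitz. Therefore $\Delta(k)^2\le C(\log n)\min_{\mathcal H_n}M_Q$, and on the event (A.10),
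$$\varrho_Q(\hat h_p)\le Cr_n^{(1-p)_+}\log n.$$
Off that event, Lemma A.2 still gives $\varrho_Q(\hat h_p)\le Cn$. This contributes $O(n^{-4})$ to the expectation. □

## References

Boente, G., Ruiz, M., Zamar, R.H., 2010. On a robust local estimator for the scale function in heteroscedastic nonparametric regression. Statist. Probab. Lett. 80, 1185–1195.

Boente, G., Ruiz, M., Zamar, R.H., 2012. Bandwidth choice for robust nonparametric scale function estimation. Comput. Statist. Data Anal. 56, 1594–1608.

Brown, L.D., Levine, M., 2007. Variance estimation in nonparametric regression via the difference sequence method. Ann. Statist. 35, 2219–2232.

Devroye, L., 1983. On arbitrarily slow rates of global convergence in density estimation. Z. Wahrsch. Verw. Gebiete 62, 475–483.

Devroye, L., Lugosi, G., 1996. A universally acceptable smoothing factor for kernel density estimates. Ann. Statist. 24, 2499–2512.

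Ghement, I.R., Ruiz, M., Zamar, R., 2008. Robust estimation of error scale in nonparametric regression models. J. Statist. Plann. Inference 138, 3200–3216.

Goldenshluger, A., 2009. A universal procedure for aggregating estimators. Ann. Statist. 37, 542–568.

Goldenshluger, A., Lepski, O., 2011. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. Ann. Statist. 39, 1608–1632.

Hall, P., Marron, J.S., 1991. Lower bounds for bandwidth selection in density estimation. Probab. Theory Related Fields 90, 149–173.

Härdle, W., Marron, J.S., 1985. Optimal bandwidth selection in nonparametric regression function estimation. Ann. Statist. 13, 1465–1481.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221–253.

Leung, D.H.-Y., 2005. Cross-validation in nonparametric regression with outliers. Ann. Statist. 33, 2291–2310.

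Levine, M., 2006. Bandwidth selection for a class of difference-based variance estimators in the nonparametric regression: a possible approach. Comput. Statist. Data Anal. 50, 3405–3431.

Rice, J., 1984. Bandwidth choice for nonparametric regression. Ann. Statist. 12, 1215–1230.

Stone, C.J., 1984. An asymptotically optimal window selection rule for kernel density estimates. Ann. Statist. 12, 1285–1297.

Wang, L., Brown, L.D., Cai, T.T., Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664.

Yatracos, Y.G., 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist. 13, 768–774.

Yohai, V.J., Zamar, R.H., 1988. High breakdown-point estimates of regression by means of the minimization of an efficient scale. J. Amer. Statist. Assoc. 83, 406–413.
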